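# Avoiding Resolution-Hard Core Sequences in Unweighted MaxSAT Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a Core-guided MaxSAT solver can be steered away from exponentially hard core sequences. We consider unweighted instances and solvers that, like PMRes, OLL and MSAT, reformulate cores with comparators and never split a unit weight. SAT calls are measured in resolution. We prove that it is NP-hard to distinguish instances with $N$ soft clauses that are solved by a sequence of binary cores, each refuted by unit propagation, from instances on which every sequence needs size $2^{N^{1/6-\delta}}$, for any fixed $0<\delta<1/6$. Unless NP = RP, no polynomial-time procedure selects a sequence below this size whenever an easy one exists, even if it is given an optimal solution and need not find the refutations. The proof rests on a structure theorem: on set packing instances with sets of fixed size, every short sequence can be decoded into an approximate vertex cover. We also show that, if factoring Blum integers requires superpolynomial circuits, no exact MaxSAT algorithm of any kind runs in polynomial time on all instances solved by a sequence of minimal cores of size at most three with constant-width refutations.

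## 1 Introduction

A Core-guided MaxSAT solver alternates between two tasks. It obtains an unsatisfiable core from a SAT solver, and it rewrites the soft clauses of that core so that the lower bound increases. The rewriting introduces new variables, and later cores are expressed in terms of them. Each choice of a core therefore changes all the SAT instances that follow.

Alòs, Ansótegui, and Torres (2026) describe the rewriting with a comparator rule, which they call *D4*, and the *Extension* rule. They view the possible runs of the solver as a search tree, and they exhibit instances where one branch is easy and another ends in the Pigeon-Hole Principle. They propose to avoid the hard branches with restarts, shuffled inputs and a learned portfolio, and they leave better guidance of this search as future work. This raises a basic question: *if an instance has an easy core sequence, can we efficiently find one that is not exponentially hard?*

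Our first contribution is a negative answer, unless NP = RP. We work with unweighted instances, arbitrary applications of *D4* and *Extension*, no splitting of unit weights, and resolution proofs for the SAT calls. In this setting, for $0<\delta<1/6$, it is NP-hard to distinguish two cases (Theorem 6.2):

- the optimum is reached by cores of size two, each refuted by unit propagation;
- every way of reaching the optimum needs more than $2^{N^{1/6-\delta}}$ clauses, where $N$ is the number of soft clauses.

The second case ranges over all cores, minimal or not, all input orders and any number of comparators. The hardness extends to procedures that only name the sequence and leave the proofs to an ideal resolution solver (Corollary 6.3). Our instances are close to the example of Alòs et al. There, every soft variable occurs in two At-Most-One constraints, and here it occurs in three.

Our second contribution explains what an easy sequence is on such instances. A vertex cover of size $k$ gives an easy sequence proving that at most $k$ sets can be packed. We prove an approximate converse for all set packing instances with sets of a fixed size (Theorem 5.4). From any sequence that proves the bound $k$ with size $s$, we can extract $(1+\varepsilon)k$ points and $k\cdot\mathrm{poly}(\log N,\log s,1/\varepsilon)$ pairs of points such that every set contains one of the points or one of the pairs. As a consequence, the best bound reachable by an easy sequence is also hard to approach (Theorem 6.4).

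One may hope to escape by splitting weights, by using a stronger SAT solver, or by changing the algorithm altogether. Our third contribution addresses all these options under a cryptographic assumption. If Blum integers cannot be factored by polynomial-size circuits, then no exact MaxSAT algorithm is polynomial on all instances solved by minimal cores of size at most three with constant-width refutations (Theorem 7.3). Such refutations can be found in polynomial time, so the only difficulty in these instances is to know which cores to take.

## 2 Preliminaries

**Definition 2.1.** An *unweighted instance* $\phi$ consists of a satisfiable set $H$ of hard clauses and $N$ distinct variables, each of which is a soft unit clause of weight one. We write $\mathrm{val}(\phi)$ for the largest number of soft clauses satisfied by a model of $H$, so that $\mathrm{cost}(\phi)=N-\mathrm{val}(\phi)$.

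**Definition 2.2.** A *core* is a set of soft clauses that is unsatisfiable together with the hard clauses. It is *minimal* if no proper subset is a core.

**Definition 2.3.** The *size* of a resolution derivation is its number of clauses, and its *width* is the largest number of literals in one of them. We allow weakening.

**Definition 2.4.** An *$r$-uniform hypergraph* $G$, with $r\ge2$, is a family of $r$-element sets of points, called edges. A *matching* is a family of pairwise disjoint edges, and it is *perfect* if it uses all points. A *vertex cover* is a set of points that meets every edge. We write $\nu(G)$ for the largest size of a matching and $\tau(G)$ for the smallest size of a vertex cover.

**Definition 2.5.** The *set packing instance* $\phi(G)$ has a soft clause $x_e$ for each edge $e$, and a hard clause $\neg x_e\vee\neg x_f$ for every two distinct edges that intersect. Thus there is one pairwise-encoded At-Most-One constraint per point, and $\mathrm{val}(\phi(G))=\nu(G)$.

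**Definition 2.6.** The *blow-up* $G[n]$ has $n$ copies of each point of $G$. For each edge of $G$, it contains the $n^r$ edges obtained by choosing one copy of each point of that edge.

We use two Chernoff bounds. If $X$ is a sum of independent 0-1 variables with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge2\mu']\le e^{-\mu'/3}$ for every $\mu'\ge\mu$.

## 3 Core Sequences as Applications of MaxSAT Rules

Following Alòs et al. (2026), we combine rule *D4* with the *Extension* rule. Square brackets denote hard constraints, which are written in CNF in the usual way, with both directions of each equivalence.

$$\textbf{D4}\qquad\frac{a\qquad\quad b}{\;o\qquad c\qquad[o\leftrightarrow a\vee b]\qquad[c\leftrightarrow a\wedge b]\;}$$

The soft variables $a,b$ are replaced by the fresh soft variables $o,c$. We call the new hard clauses *Extension clauses*. Since we want to study the choice of a sequence separately from the search for proofs, we define the two objects separately.

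**Definition 3.1.** A *reformulation* $\rho$ of $\phi$ is a finite sequence of steps. Each step either applies *D4* to two current soft variables, or *discards* one current soft variable, replacing it by $\square$. The *bound* of $\rho$ is the number $k$ of soft variables left at the end. The reformulation is *complete* if $k=\mathrm{val}(\phi)$.

**Definition 3.2.** A clause is *definitional* if it is a logical consequence of the Extension clauses of $\rho$ alone. A *certificate* for $\rho$ is a sequence of clauses such that:

- each clause belongs to $H$, or is definitional, or is a logical consequence of at most two earlier clauses;
- the unit clause $\neg g$ occurs for every discarded variable $g$.

We write $\mathrm{Res}(\rho)$ for the least length of a certificate, or $\infty$ if there is none.

Rule *D4* preserves the number of true soft variables. Hence a certificate proves $\mathrm{val}(\phi)\le k$, that is, the lower bound $N-k$ on the cost. Certificates are more liberal than resolution derivations, which only strengthens our lower bounds. Our upper bounds use ordinary resolution.

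**Definition 3.3.** A *core sequence* is a reformulation built in rounds. A round takes a core of the current instance and applies *D4* steps to it, so that one conclusion $g$ is the conjunction of the core. It then discards $g$ and adds the hard clause $\neg g$.

The simplest round is the procedure $\mathrm{ALK}_1$ of Alòs et al. It applies *D4* to the first two members of the core, then to their conjunction and the third member, and so on. A core of size one is just discarded.

**Lemma 3.4.** *Suppose that the cores of a core sequence $\rho$ are refuted in resolution with $s$ clauses in total. The refutations may use definitional clauses, and they may reuse earlier clauses that do not depend on soft clauses. Then $\mathrm{Res}(\rho)\le s$.*

*Proof.* Consider a round with core $\{a_1,\dots,a_j\}$ and discarded variable $g$. Add $\neg g$ to the unit clauses $a_i$ and to every clause of the refutation that depends on them. The units become the definitional clauses $\neg g\vee a_i$, all inferences remain sound, and the empty clause becomes $\neg g$. Concatenate the results for all rounds. □

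The model covers PMRes (Narodytska and Bacchus 2014) and MSAT (Alòs et al. 2026), with any number of $\mathrm{ALK}_1$ passes and any of their three reification strategies. It also covers OLL (Andres et al. 2012) with totalizers (Bailleux and Boufkhad 2003). Indeed, up to polarity, the variables at a totalizer node are the outputs of a merging network applied to the variables of its children, and the totalizer clauses are definitional. Omitting one direction of the equivalences only removes clauses.

The model does not allow splitting a unit weight, or keeping the auxiliary variables of an abandoned reformulation.

### 3.1 Easy Sequences from Vertex Covers

**Definition 3.5.** A core sequence is *elementary* if every core is minimal, has size two, is refuted by unit propagation, and is reformulated by a single *D4* step.

**Lemma 3.6.** *From a vertex cover of $G$ of size $k$, we can construct in polynomial time an elementary core sequence for $\phi(G)$ with bound at most $k$. Its refutations have total size $O(N^2)$.*

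*Proof.* Assign every edge to a point of the cover that it contains. Let $e_1,\dots,e_d$ be the edges assigned to one point, and put $y_1=x_{e_1}$. For $j=1,\dots,d-1$, apply *D4* to $y_j$ and $x_{e_{j+1}}$, call the disjunction $y_{j+1}$, and discard the conjunction.

Assuming $x_{e_{j+1}}$, unit propagation falsifies $x_{e_1},\dots,x_{e_j}$ and then $y_1,\dots,y_j$. So $\{y_j,x_{e_{j+1}}\}$ is a core with a refutation of size $O(j)$. It is minimal, because each member is satisfied by a matching with one edge. At the end, at most one soft variable remains for each point of the cover. □

**Example 3.7.** With pairwise encodings, Example 7.4 of Alòs et al. is $\phi(K_{4,3})$. Its easy sequence corresponds to the vertex cover formed by the side with three points. Its hard sequence starts from the other side. For every bipartite graph, Kőnig's theorem gives $\tau=\nu$, and a minimum cover can be computed in polynomial time. Hard sequences can therefore always be avoided in the bipartite case.

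### 3.2 Related Work

The closest earlier result is Theorem 7.3 of Alòs et al. (2026), which compares two particular sequences. Schidler and Szeider (2025) study experimentally how the shape of an OLL reformulation affects running time, and Martins (2026) implements a lookahead over core sequences. Bonacina, Levy, and Liberal (2026) introduce the Comparator Calculus, a proof system that models Core-guided solvers, and Definitions 3.1 and 3.2 are in the same spirit. Bonet, Buss, et al. (2021) study Core-guided algorithms as propositional proof systems. Katsirelos (2023, 2025) relates the bounds of PMRes and OLL to linear programs. We are not aware of an earlier hardness result for selecting a sequence with short proofs.

Atserias and Müller (2020) prove that automating resolution is NP-hard. Their theorem concerns finding the refutation within one SAT call. In our easy instances, unit propagation finds all refutations, and our selection procedures are not asked to produce any.

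We borrow three ideas. Section 4 adapts the pseudo-width argument of Razborov (2003); see also de Rezende et al. (2019). The use of sunflowers in Section 5 is inspired by the approximation method (Razborov 1985). The fact that a constant input merely reroutes a comparator is standard in work on comparator circuits (Gál and Robere 2020).

## 4 A Lower Bound for Pigeon-Hole-like Systems

We will show that a reformulation that does not contain an approximate cover leaves a Pigeon-Hole-like problem to the SAT solver. We have little control over the shape of that problem, so we need a lower bound with weak hypotheses. The proof follows Razborov (2003). We give it in full because we need a more general conflict relation.

**Definition 4.1.** An *$(m,D,r)$-system* consists of disjoint sets $O_1,\dots,O_m$, each with $D$ *options*, and a symmetric *conflict* relation between options from different sets. Each option conflicts with at most $r$ options of any one other set.

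A *box* is a product $B=B_1\times\dots\times B_m$ of nonempty sets $B_i\subseteq O_i$. A *conflict box* has $B_i=\{a\}$ and $B_j=\{b\}$ for two conflicting options $a,b$, and all its other factors are full. A *box refutation* is a sequence of boxes that ends with $O_1\times\dots\times O_m$, in which every box is a conflict box or is contained in the union of at most two earlier boxes.

For integers $N,s\ge2$, put

$$\ell=\lceil\log_2N\rceil+1,\qquad w=\lceil(2\ell+1)\ln(4s)\rceil,\qquad h=24rw,\qquad D=2h(\ell+1)+1.\tag{1}$$

Notice that $D=O(r\log^2N\log s)$ and $D\ge4\ln(4N)$.

**Lemma 4.2.** *If $m\le N$ and $D$ is given by (1), then no $(m,D,r)$-system has a box refutation with at most $s$ boxes.*

*Proof.* Suppose that such a refutation exists. Its first box is a conflict box, so $m\ge2$.

*Step 1: choosing thresholds.* Choose independent positive integers $t_1,\dots,t_m$ with $\Pr[t_i\ge t]=2^{1-t}$. Call coordinate $i$ of a box $B$ *tight* if $|B_i|\le2ht_i$, and *narrow* if $|B_i|\le2h(t_i+1)$. With $j=\lceil|B_i|/(2h)\rceil$, these events are $t_i\ge j$ and $t_i\ge j-1$. So the second is at most twice as likely as the first.

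Fix a box, and let $\mu$ be its expected number of tight coordinates. If $\mu\ge2w$, it has fewer than $w$ tight coordinates with probability at most $e^{-w/4}$. If $\mu<2w$, it has more than $8w$ narrow coordinates with probability at most $e^{-4w/3}$. Both bounds are at most $1/(4s)$. Moreover, some $t_i$ exceeds $\ell$ with probability at most $m2^{-\ell}\le1/2$.

We can therefore fix $t_1,\dots,t_m\le\ell$ so that every box of the refutation has at least $w$ tight coordinates or at most $8w$ narrow ones. By the choice of $D$, a full factor is never narrow.

*Step 2: enlarging boxes.* In every box with at least $w$ tight coordinates, keep $w$ tight factors and make all other factors full. Call the resulting boxes *special*. Since boxes only grow, each non-special box is still a conflict box or is contained in the union of at most two earlier boxes. The last box is unchanged and is not special. Let $I(B)$ be the set of narrow coordinates of $B$. Now $|I(B)|\le8w$ for all boxes in the sequence.

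*Step 3: assigning subspaces.* Put $d_i=2ht_i+h$ and $L_i=\mathbb R^{d_i}$. Choose vectors $v_a\in L_i$, for $a\in O_i$, such that any $d_i$ of them span $L_i$. Distinct points of the moment curve have this property. Let $L=L_1\otimes\dots\otimes L_m$.

A *partial choice* $\alpha$ selects pairwise non-conflicting options $\alpha_i\in O_i$ for the coordinates $i$ in its domain. Let $W(\alpha)\subseteq L$ be the tensor product whose $i$th factor is $\mathbb Rv_{\alpha_i}$ if $i$ is in the domain, and $L_i$ otherwise. Let $W(B)$ be the sum of the spaces $W(\alpha)$ over all partial choices with domain $I(B)$ and with $\alpha_i\in B_i$.

For a conflict box, both singleton factors are narrow, so $W(B)=0$. For the last box, $W(B)=L$. For a special box,

$$\frac{\dim W(B)}{\dim L}\le\prod_{i\in I(B)}\frac{2ht_i}{2ht_i+h}\le\Big(1-\frac1{2\ell+1}\Big)^{w}\le\frac1{4s}.$$

*Step 4: inferences.* We claim that, for boxes in the sequence, $B\subseteq B'\cup B''$ implies $W(B)\subseteq W(B')+W(B'')$.

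Put $J=I(B)\cup I(B')\cup I(B'')$, so that $|J|\le24w$. Take a partial choice $\alpha$ from the definition of $W(B)$, and extend it to $J$ one coordinate at a time. A new coordinate $i$ is not narrow in $B$, so $|B_i|>d_i+h$. At most $r|J|\le h$ of these options conflict with options already chosen. The vectors of the remaining options span $L_i$. Hence $W(\alpha)$ is the sum of the spaces $W(\beta)$, where $\beta$ ranges over the partial choices with domain $J$ that extend $\alpha$ and satisfy $\beta_i\in B_i$.

Complete such a $\beta$ to any tuple of $B$, ignoring conflicts. This tuple lies in $B'$ or $B''$, say in $B'$. Then the restriction of $\beta$ to $I(B')$ occurs in the definition of $W(B')$, and so $W(\beta)\subseteq W(B')$. This proves the claim.

By induction along the sequence, $L$ is contained in the sum of the spaces of the special boxes. That sum has dimension at most $(\dim L)/4$, a contradiction. □

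## 5 Decoding a Reformulation into a Cover

In this section, $G$ is an $r$-uniform hypergraph with $N\ge2$ edges, and $\rho$ is a reformulation of $\phi(G)$ with bound $k$. Given $s\ge2$ and a rational $0<\varepsilon\le1$, take $D$ from (1) and put

$$\gamma=\varepsilon/16,\qquad M=\lceil2(D+r)\gamma^{-r}\rceil.$$

By a *sunflower* we mean a family of $M$ edges that either are pairwise disjoint, or share one point, the *center*, and are otherwise pairwise disjoint. Its *petals* are its edges with the center, if any, removed. A set of pairs of points *covers* a family of edges if every edge of the family contains one of the pairs.

**Lemma 5.1.** *Given a family $A$ of edges, we can find in deterministic polynomial time either a sunflower in $A$, or at most $r^2M^2$ pairs that cover $A$.*

*Proof.* Compute a maximal matching in $A$. If it has at least $M$ edges, we are done. Otherwise it has fewer than $rM$ points, and they meet every edge of $A$.

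For each such point $u$, compute a maximal family of edges of $A$ that contain $u$ and are otherwise disjoint. If it has at least $M$ edges, we are done. Otherwise it has fewer than $rM$ points $v\ne u$, and by maximality every edge of $A$ through $u$ contains one of them. Output all these pairs $\{u,v\}$. □

Algorithm Decode follows the *D4* steps of $\rho$. It labels each variable either with $\top$ or with a family of edges, called its *cell*. The intended meaning is that a variable labelled $\top$ is true, and a variable with a cell is the disjunction of that cell. A variable is *live* from its introduction until it is used as a premise of *D4*. In particular, discarded variables stay live.

**Algorithm Decode:**

```
Input : G, a reformulation ρ, and the parameters ε and s.
Output: A set C of points and a set P of pairs.
 1 Mark each point as a hole, independently with probability γ
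 2 C ← ∅;  P ← ∅;  give each variable x_e the cell {e}
 3 for each D4 step (a, b) → (o, c) of ρ, in order do
 4     if one premise has label ⊤ then
 5         label o with ⊤, and c with the label of the other premise
 6     else
 7         cell(o) ← cell(a) ∪ cell(b);  cell(c) ← ∅
 8         while o has a cell and Lemma 5.1 finds a sunflower F in it do
 9             if F has no center, or its center is not a hole then
10                 record F;  relabel o with ⊤
11                 P ← P ∪ pairs(a) ∪ pairs(b)
12             if F has a center u then
13                 C ← C ∪ {u}
14                 delete the edges through u from all cells of live variables
15 Add pairs(z) to P for each live, non-discarded z that has a cell
16 return C, P
```

Here $\mathrm{pairs}(z)$ is a stored set of at most $r^2M^2$ pairs that covers the cell of $z$. One pair suffices for an initial cell, and none is needed for an empty cell. The pairs are inherited in line 5. They are supplied by Lemma 5.1 when the loop in line 8 ends with a cell. They remain valid when edges are deleted.

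The following properties are immediate by induction.

- **(P1)** The cells of the live variables and the recorded sunflowers are pairwise disjoint families of edges.
- **(P2)** Whenever line 8 is evaluated, and at the end, no edge in the cell of a live variable meets $C$. In particular, no point is a center twice.
- **(P3)** At the end, the number of live variables labelled $\top$ equals the number $m$ of recorded sunflowers. Also, $m\le N$.

Call the cells of the live variables at the end the *final cells*. An edge *survives* if it belongs to a recorded sunflower or to a final cell. Cells are merged and passed on, but never split, and a dropped edge never returns. This gives one more property.

- **(P4)** The surviving edges of any cell that occurs during the execution all belong to one recorded sunflower, or all belong to one final cell.

**Lemma 5.2.** *Consider an assignment that makes true exactly one edge of each recorded sunflower, at most one edge in the union of the final cells, and no other edge. Extend it according to the Extension clauses. Then every variable labelled $\top$ is true, and every variable that at some time has cell $A$ takes the value $\bigvee_{e\in A}x_e$.*

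*Proof.* Only surviving edges are true, so the deletions in line 14 do not change the disjunction of a cell. We use induction on the *D4* steps. The claim is clear for the input variables.

If one premise is labelled $\top$, then $o$ is true and $c$ equals the other premise, in agreement with line 5.

Otherwise the cells of $a$ and $b$ are disjoint by (P1), and their union contains at most one true edge by (P4). So $c$ is false, and $o$ is the disjunction of the union. If $o$ is relabelled $\top$, the union contains a recorded sunflower, and so $o$ is true. □

Call a petal *good* if all its points are holes. The next lemma connects the labels with the size of certificates.

**Lemma 5.3.** *Suppose that $\mathrm{Res}(\rho)\le s$ and that every recorded sunflower has at least $D+r$ good petals. Then every discarded variable ends with the empty cell.*

*Proof.* Suppose that a discarded variable $g$ ends with label $\top$ or with a nonempty cell. In the second case, pick an edge $e^*$ in that cell. In the first case, ignore all references to $e^*$ below.

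Let $F_1,\dots,F_m$ be the recorded sunflowers. By (P2), $e^*$ contains no center, so it meets at most $r$ edges of each $F_i$. We can therefore choose $O_i\subseteq F_i$ consisting of $D$ edges that have good petals and are disjoint from $e^*$. Let options from different sets conflict when they intersect.

An option $e\in O_i$ consists of holes and possibly the center of $F_i$. The center of another recorded sunflower $F_j$ is not a hole and differs from that of $F_i$, so it is not in $e$. Each point of $e$ thus lies in at most one edge of $F_j$. We have obtained an $(m,D,r)$-system.

For a tuple $\alpha\in O_1\times\dots\times O_m$, with or without conflicts, make true exactly the edges $\alpha_1,\dots,\alpha_m$ and $e^*$. Extend this assignment according to the Extension clauses. By Lemma 5.2 and (P4), the value of every variable of $\rho$ depends on at most one coordinate of $\alpha$. Hence the tuples that falsify a given clause form a box or the empty set.

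Now take a certificate with at most $s$ clauses, and consider these sets.

- A definitional clause gives the empty set.
- A hard clause $\neg x_e\vee\neg x_f$ gives the empty set or a conflict box. Indeed, $e^*$ meets no option, and two options of the same set are never both true.
- A consequence of at most two earlier clauses gives a subset of the union of their sets.
- The clause $\neg g$ gives all tuples, since $g$ is always true by Lemma 5.2.

Stop at $\neg g$ and omit the empty sets. The result is a box refutation with at most $s$ boxes, contradicting Lemma 4.2. □

**Theorem 5.4.** *For every $r\ge2$ there is a constant $c_r$ with the following property. Let $G$ be an $r$-uniform hypergraph with $N\ge2$ edges, let $s\ge2$, and let $0<\varepsilon\le1$ be rational. Let $\rho$ be a reformulation of $\phi(G)$ with bound $k$ and $\mathrm{Res}(\rho)\le s$. Then, with probability at least $1/2$, Algorithm Decode returns $C$ and $P$ such that every edge of $G$ contains a point of $C$ or a pair of $P$, and*

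$$|C|\le(1+\varepsilon)k,\qquad|P|\le c_r\,\varepsilon^{-2r}\,k\,\log^4N\,\log^2s.$$

*The algorithm runs in polynomial time, with $s$ written in binary, and it does not read a certificate.*

*Proof.* Since $\rho$ has a certificate, $k\ge\nu(G)\ge1$. The algorithm inspects the mark of a point only in the iteration in which that point enters $C$. We consider two events.

The first event is that every recorded sunflower has at least $D+r$ good petals. When a sunflower is recorded, no point of its petals has been inspected, by (P2). Conditioned on the execution so far, its $M$ petals are good independently, each with probability at least $\gamma^r$. So fewer than $D+r$ are good with probability at most $e^{-(D+r)/4}\le1/(4N)$. At most $N$ sunflowers are recorded, so the first event fails with probability at most $1/4$.

The second event is that at most $\varepsilon k$ holes enter $C$ while $C$ contains at most $k$ non-holes. The inspected marks form an initial segment of a sequence of independent trials. The expected number of holes before the $(k+1)$th non-hole in such a sequence is $(k+1)\gamma/(1-\gamma)\le\varepsilon k/4$. By Markov's inequality, the second event fails with probability at most $1/4$.

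Assume that both events hold. By Lemma 5.3, all final labels $\top$ and all nonempty final cells belong to the $k$ live variables that were not discarded. By (P3), $m\le k$. Every non-hole in $C$ is the center of a recorded sunflower, so $C$ has at most $k$ non-holes. The second event then gives $|C|\le(1+\varepsilon)k$.

Every edge is deleted in line 14, or lies in a cell that is relabelled in line 10, or lies in a final cell. In the first case it meets $C$. In the other two cases it is covered by the pairs added in line 11 or line 15. Finally,

$$|P|\le2r^2M^2m+r^2M^2(k-m)\le2r^2M^2k,$$

and $M=O(\varepsilon^{-r}\log^2N\log s)$ for fixed $r$. □

Notice that the bounds do not depend on the number of comparators in $\rho$. If two points lie in at most one common edge, as in a graph, the theorem says that $C$ covers all but $|P|$ edges.

## 6 Hard Sequences Are Hard to Avoid

On a large blow-up, the pairs in Theorem 5.4 cover too few edges to matter. We then recover a true vertex cover of the original hypergraph.

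**Lemma 6.1.** *For $r\ge2$ and $0<\delta<1/(2r)$, there is a constant $a$ with the following property. Let $G_0$ be a nonempty $r$-uniform hypergraph on $q$ points, let $n\ge q^a$, and let $N$ be the number of edges of $G_0[n]$. Let $\rho$ be a reformulation of $\phi(G_0[n])$ with bound $k$ and*

$$\mathrm{Res}(\rho)\le2^{N^{1/(2r)-\delta}}.$$

*Then $\tau(G_0)\le\lceil k/n\rceil$. Given $\rho$, a vertex cover of at most this size can be found in polynomial time with probability at least $1/2$.*

*Proof.* If $k>qn$, take all points. So assume $k\le qn$. By decreasing $\delta$, we may assume that it is rational. Apply Theorem 5.4 with $\varepsilon=1/(4q)$ and $\log_2s=\lceil N^{1/(2r)-\delta}\rceil$. Since $N\le(qn)^r$, we obtain

$$|P|\le q^{O(1)}\,n^{2-2r\delta}\log^4(qn).$$

This is less than $(\varepsilon n)^2$ for all $n\ge q^a$, if $a$ is large enough.

Let $C^*$ be the set of points of $G_0$ that have more than $(1-\varepsilon)n$ copies in $C$. Suppose that an edge of $G_0$ misses $C^*$. For each of its points, choose $b=\lceil\varepsilon n\rceil$ copies outside $C$. The chosen copies span $b^r$ edges of $G_0[n]$. Each of them contains a pair of $P$, and a pair lies in at most $b^{r-2}$ of them. So $|P|\ge b^2$, a contradiction.

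Hence $C^*$ is a vertex cover of $G_0$. Its size satisfies

$$|C^*|\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac kn\le(1+3\varepsilon)\frac kn<\frac kn+1,$$

and so it is at most $\lceil k/n\rceil$. □

By Lemma 3.6, an elementary sequence reaches the bound $\tau(G_0)\,n$. By Lemma 6.1, reaching $(\tau(G_0)-1)\,n$ takes exponential size, whatever the true optimum is.

### 6.1 Reaching the Optimum

We use the following restricted form of Exact Cover by 3-Sets, which is NP-complete (Gonzalez 1985). The input is a set $X$ with $3\kappa$ elements and a family $\mathcal S$ of 3-element subsets, such that each element lies in exactly three members of $\mathcal S$. The question is whether $\kappa$ members cover $X$. Notice that $|\mathcal S|=3\kappa$.

**Theorem 6.2.** *Fix $0<\delta<1/6$. Given a 3-uniform hypergraph $G$ with $N$ edges, together with a perfect matching of $G$, it is NP-hard to distinguish the following cases:*

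*(a) $\phi(G)$ has a complete elementary core sequence, with refutations of total size $O(N^2)$;*

*(b) every complete reformulation $\rho$ of $\phi(G)$ has $\mathrm{Res}(\rho)>2^{N^{1/6-\delta}}$.*

*Proof.* Given $(X,\mathcal S)$, let the points of $G_0$ be the members of $\mathcal S$. For each $x\in X$, let $G_0$ contain the triple $T_x$ of members that contain $x$. Then $\tau(G_0)\le\kappa$ if and only if the answer is yes. Let $n=3(3\kappa)^{\lceil a\rceil}$, with $a$ from Lemma 6.1, and let $G=G_0[n]$.

We first construct the perfect matching. Every point of $G_0$ lies in $T_x$ for exactly three elements $x$. Split its $n$ copies into three equal parts, one for each such $x$. For each $x$, take $n/3$ disjoint edges on the three parts assigned to $x$. These $\kappa n$ edges use all $3\kappa n$ points. Hence $\nu(G)=\kappa n$, whatever the answer is.

If the answer is yes, all copies of a minimum cover of $G_0$ form a cover of $G$ with at most $\kappa n$ points. Lemma 3.6 gives (a).

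If (b) fails, Lemma 6.1 applies with $k=\kappa n$ and gives $\tau(G_0)\le\kappa$. So a negative answer implies (b). □

By Lemma 3.4, the lower bound in (b) applies to the total resolution size of the SAT calls of every complete core sequence. We now turn from recognizing easy instances to selecting sequences for them.

**Corollary 6.3.** *Fix $0<\delta<1/6$. Suppose that a randomized polynomial-time algorithm, on every sufficiently large input of type (a), outputs with probability at least $1/\mathrm{poly}(N)$ a complete reformulation $\rho$ with $\mathrm{Res}(\rho)\le2^{N^{1/6-\delta}}$. Then NP = RP.*

*Proof.* Run the algorithm, with its time bound enforced, on the instance constructed in Theorem 6.2. Apply the procedure of Lemma 6.1 to its output. Accept only if the result is a vertex cover of $G_0$ with at most $\kappa$ points, which we can check. Negative instances are never accepted. Sufficiently large positive instances are accepted with inverse polynomial probability, and repetition amplifies this. □

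The algorithm in this corollary receives an optimal solution and outputs no refutation. The corollary also applies to a polynomial-time portfolio that lists many candidate sequences, of which only one needs to be good: it suffices to pick a candidate at random.

### 6.2 Approaching the Best Bound

A solver might settle for a good bound instead of the optimum. Let $\beta(G)$ be the least bound of an elementary core sequence for $\phi(G)$. Recall that a bound limits the number of satisfied soft clauses, so smaller is better.

We use the following theorem of Dinur, Guruswami, Khot, and Regev (2005). For $r\ge3$ and $1<c'<r-1$, given an $r$-uniform hypergraph $G_0$ and a number $t$, it is NP-hard to distinguish $\tau(G_0)\le t$ from $\tau(G_0)>c't$.

**Theorem 6.4.** *Fix $r\ge3$, $1\le c<r-1$ and $0<\delta<1/(2r)$, and consider $r$-uniform hypergraphs $G$ with $N$ edges.*

*(i) An elementary core sequence with bound at most $r\,\beta(G)$ can be found in polynomial time.*

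*(ii) Unless NP = RP, no randomized polynomial-time algorithm finds, with probability at least $1/2$ for every sufficiently large $G$, a reformulation $\rho$ with bound at most $c\,\beta(G)$ and $\mathrm{Res}(\rho)\le2^{N^{1/(2r)-\delta}}$.*

*Proof.* The points of a maximal matching form a vertex cover of size at most $r\,\nu(G)\le r\,\beta(G)$. Lemma 3.6 gives (i).

For (ii), choose $c'$ with $c<c'<r-1$. We may assume $t\ge1/(c'-c)$, since smaller values can be handled by exhaustive search. Run the supposed algorithm on $G_0[n]$, with $n$ as in Lemma 6.1. If $\tau(G_0)\le t$, then $\beta(G_0[n])\le tn$. So, with probability at least $1/4$, Lemma 6.1 produces a cover of $G_0$ of size at most $\lceil ct\rceil\le c't$. If $\tau(G_0)>c't$, no such cover exists. □

### 6.3 The Role of the *Fold* Rule

The restriction to unsplit weights is necessary in Theorem 6.2. Take an instance from its proof, and use the inverse of the *Fold* rule to split each $x_e$ into three copies of weight $1/3$. Assign one copy to each point of $e$, and run the procedure of Lemma 3.6 at every point. This leaves $3\kappa n$ soft variables of weight $1/3$, which proves the optimal bound $\kappa n$ with size $O(N^2)$.

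On the instances of type (b) in our reduction, this split is therefore exponentially better than every unsplit reformulation. A solver that unfolds only down to the minimum weight of a core never performs it on an unweighted input. The split corresponds to a fractional vertex cover, which suggests guiding the reformulation with linear programming, in the spirit of Katsirelos (2025).

## 7 Competing with the Best Sequence by Other Means

We now show that, under a cryptographic assumption, no remedy of any kind matches the best core sequence on all instances.

**Definition 7.1.** A core sequence is *$w_0$-simple* if every core is minimal, has size at most three, is reformulated by $\mathrm{ALK}_1$, and has a resolution refutation of width at most $w_0$. The refutation may use only the core and the current hard clauses, including both directions of the Extension clauses.

For constant $w_0$, each such refutation can be found in polynomial time by generating all derivable clauses of width at most $w_0$.

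Fix a Frege system with the connectives $\neg$ and binary $\wedge,\vee$. We write a 3-CNF formula $\Psi$ as a balanced conjunction of its clauses. The idea is to build an instance in which choosing the cores amounts to choosing the formulas of a Frege proof. This is an effective simulation in the spirit of Pitassi and Santhanam (2010).

**Lemma 7.2.** *There is a constant $w_0$ with the following property. From a 3-CNF formula $\Psi$ and integers $t,d\ge1$, we can construct in time $\mathrm{poly}(|\Psi|,t,2^d)$ an unweighted instance $\phi$ and a number $K$ such that:*

*(i) if $\Psi$ is satisfiable, then $\mathrm{cost}(\phi)<K$;*

*(ii) if $\neg\Psi$ has a Frege proof with at most $t$ distinct subformulas, all of depth at most $d$, then $\mathrm{cost}(\phi)=K$ and $\phi$ has a complete $w_0$-simple core sequence.*

*Proof.* Take $t$ complete binary trees of depth $d$. At each leaf $\lambda$, place a soft variable $c_{\lambda,l}$ for every literal $l$ over the variables of $\Psi$. At each internal node $v$, place a soft variable $z_v$. Let $n_c$ and $n_z$ be the numbers of these variables. Add soft variables $y_1,\dots,y_{n_c+1}$ and one more variable $y$, which is not soft. Put $K=n_z+n_c+1$. The hard clauses express:

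1. $y_j\to y$, for every $j$;
2. $y\to\Psi$;
3. $y\to(c_{\lambda,l}\leftrightarrow l)$ and $y\to\neg z_v$, for all $\lambda$, $l$ and $v$;
4. $\neg z_v\vee\neg a\vee\neg b$, whenever $a$ is placed in the left subtree of $v$ and $b$ in its right subtree.

Setting all variables $c_{\lambda,l}$ to true and all other variables to false gives a model of cost $K$. If $\Psi$ is satisfiable, we can instead set $y$ and all $y_j$ to true, all $z_v$ to false, and the $c_{\lambda,l}$ according to a model of $\Psi$. The cost is then at most $n_z+n_c$. This proves (i).

*Labelling the trees.* For (ii), give every subformula $\theta$ of the proof its own tree, and label the root with the negation normal form of $\theta$. Label the roots of unused trees with any literal. A node labelled $\psi_0\circ\psi_1$, with $\circ\in\{\wedge,\vee\}$, has type $\circ$, and its children are labelled $\psi_0$ and $\psi_1$. An internal node labelled with a literal has type $\wedge$, and both children get the same literal.

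*The cores of size three.* We define a soft variable $g_v$ for each node, from the leaves upwards. At a leaf $\lambda$ labelled $l$, put $g_\lambda=c_{\lambda,l}$. At a node $v$ with children $v_0,v_1$, take the core $\{g_{v_0},g_{v_1},z_v\}$. Procedure $\mathrm{ALK}_1$ leaves two soft variables, representing

$$g_{v_0}\vee g_{v_1}\qquad\text{and}\qquad(g_{v_0}\wedge g_{v_1})\vee z_v.$$

Let $g_v$ be the first if $v$ has type $\vee$, and the second otherwise.

We check that this set is a core. Every variable created in a subtree is the conjunction or disjunction of two earlier variables of that subtree. Starting from the clauses in item 4, induction on these definitions derives $\neg z_v\vee\neg a\vee\neg b$ for all variables $a$ of the left subtree and $b$ of the right subtree, whether placed or created there. The derivation has width four. Taking $a=g_{v_0}$ and $b=g_{v_1}$ refutes the core.

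The core is minimal. The model of cost $K$ satisfies $g_{v_0}$ and $g_{v_1}$. Modify it by setting $z_v$ to true and all variables placed in one subtree of $v$ to false. It is still a model, and it satisfies $z_v$ and the variable $g$ of the other child. The unit clauses added in earlier rounds also hold, since they follow from the input hard clauses and the Extension clauses.

*The cores of size one.* After all trees are processed, we show that each $\{y_j\}$ has a constant-width refutation. We repeatedly use the fact that a consequence of clauses on a constant number of variables has a constant-width derivation from them.

From $y_j$ we obtain $y$. Then we obtain the clauses of $\Psi$, the equivalences $c_{\lambda,l}\leftrightarrow l$, and the units $\neg z_v$. These give $g_v\leftrightarrow g_{v_0}\circ g_{v_1}$ at every node $v$ of type $\circ$.

By induction on height, we derive $g_v\leftrightarrow l$ for every node labelled with a literal $l$. By induction on labels, we then derive $g_u\leftrightarrow g_v$ for any two nodes with equal labels, and $g_u\leftrightarrow\neg g_v$ for any two nodes whose labels are De Morgan negations of each other.

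Write $\langle\theta\rangle$ for the variable $g$ at the root of the tree of $\theta$. The equivalences above yield

$$\langle p\rangle\leftrightarrow p,\qquad\langle\neg\theta\rangle\leftrightarrow\neg\langle\theta\rangle,\qquad\langle\theta_0\circ\theta_1\rangle\leftrightarrow\langle\theta_0\rangle\circ\langle\theta_1\rangle,$$

where $p$ is a variable of $\Psi$. We may assume that the proof has no other variables, by substituting a variable of $\Psi$ for them.

Each Frege axiom or inference is an instance of one of finitely many sound schemes. It can therefore be checked using a constant number of these equivalences. So we derive the unit $\langle\theta\rangle$ for each line $\theta$ of the proof, ending with $\langle\neg\Psi\rangle$. From the clauses of $\Psi$ we also derive $\langle\Psi\rangle$, one connective at a time. This gives the refutation.

The sequence has $n_z+n_c+1=K$ rounds, and there is a model of cost $K$. So $\mathrm{cost}(\phi)=K$ and the sequence is complete. □

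We need two published results. First, Frege proofs can be balanced: a proof of $\neg\Psi$ of size $\sigma$ can be converted into one of size $\sigma^{O(1)}$ whose formulas have depth $O(\log\sigma)$ (Reckhow 1976; see Krajíček 1995, Section 4.4).

For the second, say that Frege has *feasible interpolation* if, whenever $A_0(\vec p,\vec u)\wedge A_1(\vec p,\vec v)$ has a refutation of size $\sigma$, a circuit of size $\sigma^{O(1)}$ maps each assignment of $\vec p$ to an index $i$ such that $A_i$ is unsatisfiable under it. Bonet, Pitassi, and Raz (2000) prove that this property implies that Blum integers can be factored by polynomial-size circuits.

**Theorem 7.3.** *Let $w_0$ be the constant of Lemma 7.2. Suppose that a deterministic MaxSAT algorithm is correct on all instances, and runs in polynomial time on all unweighted instances that have a complete $w_0$-simple core sequence. Then Frege has feasible interpolation, and Blum integers can be factored by polynomial-size circuits.*

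*Proof.* Given $\Psi$ and a size bound $\sigma$, take $t=\sigma^{O(1)}$ and $d=O(\log\sigma)$ from the balancing result, and construct $\phi$ and $K$. Run the algorithm with its polynomial time bound enforced, and accept if it reports cost $K$. By Lemma 7.2, this test rejects every satisfiable $\Psi$ and accepts every $\Psi$ with a Frege refutation of size at most $\sigma$.

The rest is the standard passage from proof search to interpolation (Bonet, Pitassi, and Raz 2000). Let $A_0\wedge A_1$ have a refutation of size $\sigma$. At polynomial cost, we may assume that both formulas are in 3-CNF, using disjoint sets of auxiliary variables. Fix an assignment of $\vec p$. If $A_0$ is then satisfiable, substituting a model into the refutation gives a refutation of the restricted $A_1$, of size at most $\sigma'=\sigma^{O(1)}$.

Apply the test to the restricted $A_1$ with the bound $\sigma'$. If it accepts, $A_1$ is unsatisfiable. If it rejects, $A_0$ is unsatisfiable. This polynomial-time procedure gives the required circuit. □

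The same conclusion holds for bounded-error randomized algorithms, since we can amplify the test and fix its random bits in the circuit.

## 8 Conclusions and Future Work

In this paper, we have shown that the search for a good core sequence is intractable in the worst case, independently of the search for proofs within each SAT call. For comparator-based solvers with unsplit unit weights and resolution proofs, a short sequence on a set packing instance with sets of fixed size contains an approximate vertex cover. This makes hard sequences NP-hard to avoid. If factoring Blum integers is hard for circuits, then no exact algorithm matches the best sequence, even when its cores are small and have constant-width refutations.

These results do not rule out gains from learned guidance on particular benchmark distributions. For packing constraints, they also suggest what such guidance should look for: a small cover, or a fractional cover combined with the *Fold* rule.

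We leave three questions open. The first is whether NP-hardness persists when each soft clause may be split into a bounded number of copies, or when auxiliary variables survive a bounded number of restarts. The second is whether Theorem 5.4 has an analogue for covering problems. The third is whether the exponent $1/6$ in Theorem 6.2 can be brought close to one.
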